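# On the Division by the Rank in Fixed-Budget Best-Arm Identification: Dimension Two Is Critical

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instance-dependent lower bounds for best-arm identification with a fixed budget divide the information that separates the $k$-th best arm from the optimal arm by the rank $k$. Audibert, Bubeck and Munos proved such a bound in a Bernoulli model, for all strategies, up to a permutation of the $K$ arms. Barrier, Garivier and Stoltz extended it to arbitrary models, under assumptions on how the strategies sample. We determine what remains true without these assumptions. In one-parameter exponential families, their bounds hold for all strategies with $k$ replaced by $k-1$, and this divisor is sharp. From dimension two on, their $\mathcal L_{\inf}$ bounds can fail by a factor of order $K$. If information is measured by the Kullback–Leibler divergence between arms, the right divisor in a regular $d$-dimensional model is of order $k^{\min\{1,2/d\}}$. In the model of all distributions on $[0,1]$, no growing divisor is valid. The multi-dimensional results rest on a formula that gives, within a factor 2, the optimal error exponent of any problem known up to a permutation.

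## 1. Introduction and short literature review

A model $\mathcal D$ is a set of distributions $\nu$ on $\mathbb R$ with finite expectations $\mathrm E(\nu)$. An important example is the set $\mathcal P[0,1]$ of all distributions on $[0,1]$. A bandit problem is a list $\underline\nu=(\nu_1,\dots,\nu_K)$ of $K\ge2$ members of $\mathcal D$, with expectations $\mu_1,\dots,\mu_K$. A strategy with budget $T$ makes $T$ sequential and possibly randomized pulls, sees an independent draw from each pulled arm, and recommends an arm $I_T$.

We number the distributions so that $\mu_1>\mu_2\ge\dots\ge\mu_K$ and write $\Delta_k=\mu_1-\mu_k$. The problem is *generic* if its expectations are distinct. The strategy does not know the numbering. It faces $\underline\nu^\pi=(\nu_{\pi(1)},\dots,\nu_{\pi(K)})$ for some permutation $\pi$, so we study

$$\bar p_T(\underline\nu)=\max_\pi\ \mathbb P_{\underline\nu^\pi}\bigl(\pi(I_T)\ne1\bigr).$$

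A strategy is *symmetric* if its error probability does not depend on $\pi$. Shuffling the arms at random makes any strategy symmetric without increasing $\bar p_T$. A sequence of strategies indexed by $T$ *achieves the exponent* $c$ on $\underline\nu$ if $\limsup_T\frac1T\ln\bar p_T(\underline\nu)\le-c$. It is *consistent* if $\bar p_T\to0$ on all generic problems of $\mathcal D$.

**Lower bounds with a division by the rank.** For Bernoulli arms with parameters in $[p,1-p]$, Audibert et al. (2010) showed that every sequence of strategies satisfies

$$\liminf_{T\to\infty}\frac1T\ln\bar p_T(\underline\nu)\ge-\frac5{p(1-p)}\min_{2\le k\le K}\frac{\Delta_k^2}k. \tag{1}$$

Barrier, Garivier and Stoltz (2023), henceforth BGS, replaced gaps by

$$\mathcal L_{\inf}^<(x,\nu)=\inf\{\mathrm{KL}(\zeta,\nu):\zeta\in\mathcal D,\ \mathrm E(\zeta)<x\}$$

and by the analogous quantities $\mathcal L_{\inf}^>,\mathcal L_{\inf}^\le,\mathcal L_{\inf}^\ge$. For generic problems and consistent sequences, they bound $\liminf_T\frac1T\ln\mathbb P_{\underline\nu}(I_T\ne1)$ from below by

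$$-\min_{2\le k\le K}\frac{\mathcal L_{\inf}^<(\mu_k,\nu_1)}k, \tag{2}$$

$$-\min_{2\le j\le k\le K}\ \inf_{x\in[\mu_j,\mu_{j-1})}\left\{\frac{\mathcal L_{\inf}^>(x,\nu_k)}{j-1}+\frac{\mathcal L_{\inf}^<(x,\nu_1)}j\right\}, \tag{3}$$

$$-\min_{2\le k\le K}\ \inf_{x\in[\mu_k,\mu_1]}\max\bigl\{\mathcal L_{\inf}^>(x,\nu_k),\ \mathcal L_{\inf}^<(x,\nu_1)\bigr\}. \tag{4}$$

Bound (2) assumes that the worst arm receives at most a fraction $1/K$ of the budget, and that deleting suboptimal arms never lowers the exponent. Bound (3) assumes that the $k$-th best arm receives at most a fraction $1/k$, plus a mild condition on the model. Only (4) needs nothing beyond consistency, and it has no division by the rank.

So the divisor $k$ is proved in (1), whereas in (2) and (3) it comes from the assumptions. We ask whether it is intrinsic to the identification problem.

**Other approaches.** A first group of works compares strategies over several different lists of distributions. It includes Carpentier and Locatelli (2016), Degenne (2023), Goldberger (2026), and Khair and Komiyama (2026). Their bounds hold for some problem of a class, while we want bounds for every problem.

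A second group treats identification as a game. Nitinawarat et al. (2013) bound the exponent of adaptive tests between finitely many hypotheses. Komiyama et al. (2022) give variational bounds on minimax exponents and introduce delayed tracking. Komiyama et al. (2025) show that a one-shot game gives these exponents within a factor 2. We use the techniques of the last two papers, whose general formulas leave the dependence on ranks implicit.

Finally, Wang et al. (2023, 2024) computed the exact exponent of successive rejects for Bernoulli arms. Permutation lower bounds with fixed confidence are studied by Simchowitz et al. (2017).

**Content and outline.** Section 2 introduces a complexity $V(\underline\nu)$ and summarizes the results. Section 3 constructs strategies and problems that beat the rank bounds. Section 4 proves lower bounds valid for all strategies. The longer proofs are sketched in the text and given in full in the appendices.

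## 2. Overview of the results and comparison with the literature

### 2.1 The key quantity $V$

Let $f_b$ be the density of $\nu_b$ with respect to $\gamma=\nu_1+\dots+\nu_K$. For a probability vector $p$ on $\{1,\dots,K\}$, set

$$J(p)=-\ln\int\prod_{b:\,p_b>0}f_b^{p_b}\,\mathrm d\gamma=\min_\lambda\sum_bp_b\,\mathrm{KL}(\lambda,\nu_b). \tag{5}$$

The minimum is over all distributions, and $0\cdot\infty=0$ throughout. The integral is the Hellinger transform (Le Cam, 1986), and the classical second equality is recalled in Appendix A. Equal weights on two distributions give their Bhattacharyya distance $B(\nu,\nu')$. By (5), $B(\nu,\nu')\le\mathrm{KL}(\nu,\nu')/2$.

Call a $K\times K$ matrix $P$ *ambiguous* if it is doubly stochastic and $P_{a1}\le1/2$ for all $a$. The row $P_a$ describes which distribution sits at arm $a$ under a random permutation, and no arm is optimal with probability above $1/2$. Define

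$$V(\underline\nu)=\inf_{P\text{ ambiguous}}\ \max_{1\le a\le K}J(P_a).$$

We also write $0=D_1<D_2\le\dots\le D_K$ for the sorted values of $\mathrm{KL}(\nu_a,\nu_1)$.

**Definition 1.** A model $\mathcal D\subseteq\mathcal P[0,1]$ is *regular of dimension $d$*, with constant $\kappa\ge1$, if there is a map $\theta:\mathcal D\to\mathbb R^d$ with the following properties. Its image has non-empty interior, its first coordinate is the expectation, and for all $\nu,\nu'\in\mathcal D$,

$$B(\nu,\nu')\ge\kappa^{-1}\|\theta(\nu)-\theta(\nu')\|^2,\qquad \mathrm{KL}(\nu,\nu')\le\kappa\|\theta(\nu)-\theta(\nu')\|^2.$$

An example is the set of distributions on $d+1$ given points with all masses at least $p$, where $0<p<1/(d+1)$. Two mass vectors $q,q'$ satisfy $B\ge\|q-q'\|^2/8$ and $\mathrm{KL}\le\|q-q'\|^2/p$, so any affine coordinates starting with the expectation will do. The model of (1) is the case $d=1$.

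### 2.2 Summary of the results

*The first main result* (Theorem 9) is that in every one-parameter exponential family, every sequence of strategies satisfies

$$\liminf_{T\to\infty}\frac1T\ln\bar p_T(\underline\nu)\ge-\min_{2\le k\le K}\frac{\mathcal L_{\inf}^<(\mu_k,\nu_1)}{k-1}. \tag{6}$$

*The second* (Theorems 2 and 10) is that for arbitrary distributions, the supremum of the achievable exponents lies between $V(\underline\nu)$ and $2V(\underline\nu)$.

*The third* (Theorems 5 and 12) is that in a regular model of dimension $d$, every sequence of strategies satisfies

$$\liminf_{T\to\infty}\frac1T\ln\bar p_T(\underline\nu)\ge-256\,\kappa^2\min_{2\le k\le K}\frac{D_k}{k^{\alpha}},\qquad\alpha=\min\Bigl\{1,\frac2d\Bigr\}, \tag{7}$$

and the order $k^\alpha$ cannot be improved in any such model. For five-valued rewards with masses bounded below, the divisor is thus $\sqrt k$.

The table gives the largest valid divisors. "None" means that no divisor tending to infinity is valid.

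| Model | Divisor of $\mathcal L_{\inf}^<(\mu_k,\nu_1)$ | Divisor of $D_k$ |
|---|---|---|
| One-parameter exponential families | $k-1$ | $k-1$ |
| Regular, $d=2$ | none | order $k$ |
| Regular, $d\ge3$ | none | order $k^{2/d}$ |
| $\mathcal P[0,1]$ | none | none |

The strategies behind the negative entries are symmetric and consistent. On every problem they keep one third of the guarantee that BGS prove for successive rejects.

### 2.3 Recovering existing bounds

Theorem 9 is stronger than (6). Its numerator is

$$\Gamma_k=\inf_{\zeta\in\mathcal D:\ \mathrm E(\zeta)\le\mu_1}G_k(\zeta),\qquad G_k(\zeta)=\mathrm{KL}(\zeta,\nu_1)+\sum_{\substack{2\le a\le k\\ \mu_a<\mathrm E(\zeta)}}\mathrm{KL}(\zeta,\nu_a).$$

Consider a canonical one-parameter exponential family, where the $\mathcal L_{\inf}$ quantities reduce to divergences between members of the family.

**The bounds of BGS.** The choice $\zeta=\nu_k$ gives (6), the counterpart of (2). A choice with $\mathrm E(\zeta)=x\in[\mu_j,\mu_{j-1})$ gives $\Gamma_j\le\mathcal L_{\inf}^>(x,\nu_k)+\mathcal L_{\inf}^<(x,\nu_1)$ for all $k\ge j$. Hence (3) holds for $\bar p_T$ and all strategies once its denominator $j$ is changed to $j-1$.

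**The gap-based bound.** In the model of (1), $\mathrm{KL}(\nu_k,\nu_1)\le\Delta_k^2/(2p(1-p))$. Since $k-1\ge k/2$, we obtain (1) with the constant 5 replaced by 1. Unlike (1), bound (6) does not degenerate near the ends of $[0,1]$.

**Successive rejects.** Let $\overline{\ln}K=\frac12+\sum_{k=2}^K\frac1k$. Wang et al. (2023, Theorem 2) show that in one-parameter exponential families, successive rejects achieves the exponent $\min_k\Gamma_k/(k\,\overline{\ln}K)$. By Theorem 9, on every such problem it is within a factor $2\,\overline{\ln}K$ of any strategy, even one that knows the unordered list of distributions.

### 2.4 Discussion of the optimality of the new bounds

**The divisor $k-1$ is sharp.** Take $\nu_1=\mathrm{Ber}(1/2)$ and $\nu_2=\dots=\nu_K=\mathrm{Ber}(q)$, and fix $x\in(q,1/2)$. Share the budget equally among the first $K-1$ arms. Recommend one whose average is at least $x$, or the last arm if there is none. (Leaving one cell unexamined is a familiar device in anomaly search; see Cohen and Zhao, 2015.)

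Write $\mathrm{kl}$ for the Bernoulli divergence. By Chernoff's bound, this strategy achieves the exponent

$$\frac{\min\{\mathrm{kl}(x,1/2),\ \mathrm{kl}(x,q)\}}{K-1}.$$

As $q\to0$ and then $x\to0$, the numerator tends to $\ln2$, and so does $\mathcal L_{\inf}^<(\mu_K,\nu_1)=\mathrm{kl}(q,1/2)$. Thus no divisor larger than $K-1$ is valid at rank $K$.

**Both ends of $[V,2V]$ occur.** For $K=2$, we have $V=B(\nu_1,\nu_2)$. For two unit-variance Gaussians, Lemma 7 with both $\lambda_a$ at the midpoint shows that no exponent exceeds $\Delta_2^2/8=V$. For $\nu_1=\mathrm{Ber}(q)$ and $\nu_2=\delta_0$, pulling a single arm achieves $-\ln(1-q)=2V$.

**Scope.** The strategies of Section 3 are tuned to an unordered list of distributions. This is the right test for a lower bound meant to cover all strategies, but we do not claim that one strategy achieves $V$ everywhere. The theorems of BGS are not contradicted: our examples show that their assumptions cannot be replaced by symmetry.

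## 3. Upper bounds: a delayed-matching strategy, and problems that beat the rank bounds

### 3.1 General analysis

**Theorem 2.** *For every problem $\underline\nu$ and every $0\le v<V(\underline\nu)$, some sequence of strategies achieves the exponent $v$ on $\underline\nu$.*

For a list of distributions $\underline\lambda$, a probability vector $w$ and a permutation $\pi$, put

$$C(\underline\lambda,w,\pi)=\sum_aw_a\,\mathrm{KL}(\lambda_a,\nu_{\pi(a)}).$$

Appendix A reduces the rewards to a finite alphabet. It then finds, for each $\underline\lambda$, a positive probability vector $w=w(\underline\lambda)$ such that

$$C(\underline\lambda,w,\pi)+C(\underline\lambda,w,\pi')\ge2v\qquad\text{whenever }\pi^{-1}(1)\ne\pi'^{-1}(1). \tag{8}$$

The strategy observes samples before deciding how fast to use them. This is the delayed-tracking idea of Komiyama et al. (2022).

> **Algorithm: delayed matching**
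>
> **Parameters:** $Q=\lfloor\sqrt T\rfloor>K$ batches, each of $n=\lfloor T/Q\rfloor$ pulls of one arm.
>
> **Initialization:** draw one batch from each arm. Set all credits $r_a$ to 1 and all scores $Z(\pi)$ to 0.
>
> **Repeat $Q-K$ times:**
> 1. Let $\lambda_a$ be the empirical distribution of the latest batch of arm $a$. Set $w=w(\underline\lambda)$ and $\tau=\min_ar_a/w_a$.
> 2. Subtract $\tau w_a$ from each $r_a$, and add $\tau\,C(\underline\lambda,w,\pi)$ to each $Z(\pi)$.
> 3. Draw a new batch from the first arm whose credit is 0, and reset its credit to 1.
>
> **Output:** $\hat\pi^{-1}(1)$, where $\hat\pi$ is the first minimizer of $Z$ in a fixed order.

*Proof sketch.* By (8), an error forces the score of the true permutation to be at least $(Q-K)v$. This score is at most the total divergence of the batches from their true distributions, so the method of types applies. See Appendix A. ∎

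We next make such a strategy perform well on all other problems. Let $\phi_\nu^\star$ be the Fenchel–Legendre transform of the logarithmic moment-generating function of $\nu$. Let $\Phi_2\le\dots\le\Phi_K$ be the sorted values of

$$\Phi(\nu_a,\nu_1)=\inf_{x\in[\mu_a,\mu_1]}\{\phi^\star_{\nu_a}(x)+\phi^\star_{\nu_1}(x)\},\qquad a\ge2.$$

We use three results of BGS (Section 3).

- **(F1)** The average of $N$ draws from $\nu_1$ is at most that of $N$ independent draws from $\nu_a$ with a probability whose exponent in $N$ is at least $\Phi(\nu_a,\nu_1)$.
- **(F2)** Successive rejects achieves the exponent $U(\underline\nu)=\min_k\Phi_k/(k\,\overline{\ln}K)$ on every problem.
- **(F3)** In $\mathcal P[0,1]$ and in canonical one-parameter exponential families, $\Phi(\nu_a,\nu_1)=\inf_{x\in[\mu_a,\mu_1]}\{\mathcal L_{\inf}^\ge(x,\nu_a)+\mathcal L_{\inf}^\le(x,\nu_1)\}>0$. In $\mathcal P[0,1]$, it is at least $\Delta_a^2$.

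Call a sequence of strategies *safe* if it is symmetric and achieves the exponent $U/3$ on every problem. Safe sequences are consistent in the models of (F3).

**Lemma 3.** *If some sequence achieves the exponent $v$ on $\underline\nu$, then some safe sequence achieves $\min\{v/3,\Phi_2/6\}$ on $\underline\nu$.*

*Proof.* Shuffle the arms. Run the given strategy and successive rejects, each with budget $\lfloor T/3\rfloor$. If their recommendations differ, pull both $\lfloor T/6\rfloor$ more times and output the one with the larger new average. When either candidate is optimal, an error requires it to lose this duel. By (F1), this has exponent at least $\Phi_2/6$, which gives the claim on $\underline\nu$. On any problem, (F2) likewise gives $\min\{U/3,\Phi_2/6\}$. This equals $U/3$ because $U\le\Phi_2/2$. ∎

### 3.2 Separated arms

**Lemma 4.** *Partition the arms into groups of size at most $M$, one of which is $\{1\}$. If $B(\nu_a,\nu_b)\ge\beta$ whenever $a$ and $b$ are in different groups, then $V(\underline\nu)\ge2\beta/(M+1)$. In particular, $V(\underline\nu)\ge\min_{a\ne b}B(\nu_a,\nu_b)$.*

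*Proof.* Let $P$ be ambiguous. Say that a row favors a group if it gives that group a mass above $M/(M+1)$. No row favors $\{1\}$. The columns of a group $G$ have total mass $|G|\le(|G|+1)M/(M+1)$, so at most $|G|$ rows favor $G$. This accounts for at most $K-1$ rows. Hence some row $p$ favors no group.

Arrange the arms on a circle of length 1, group by group, with an arc of length $p_b$ for arm $b$. Let $b,b'$ be the arms at a uniformly drawn point and at its antipode. Both have law $p$. If $q\le M/(M+1)$ is the largest mass of a group, they fall in different groups with probability $\min\{1,2(1-q)\}\ge2/(M+1)$. For every $\lambda$, by (5),

$$\sum_cp_c\,\mathrm{KL}(\lambda,\nu_c)=\mathbb E\,\frac{\mathrm{KL}(\lambda,\nu_b)+\mathrm{KL}(\lambda,\nu_{b'})}2\ge\mathbb E\,B(\nu_b,\nu_{b'})\ge\frac{2\beta}{M+1}.$$

So $J(p)\ge2\beta/(M+1)$. ∎

**Theorem 5.** *Let $\mathcal D$ be regular of dimension $d$, and let $K\ge2$. Fix a closed ball of center $\theta^\circ$ and radius $2\rho>0$ in $\theta(\mathcal D)$, and let $e_1,\dots,e_d$ be the canonical basis.*

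1. *There is a generic problem, with all gaps in $[\rho,3\rho]$, on which a safe sequence achieves the exponent $D_K/(54\kappa^2K^\alpha)$.*
2. *Let $d\ge2$. Give the optimal arm the parameter $\theta^\circ+2\rho e_1$, and draw the other parameters independently and uniformly within distance $\rho$ of $\theta^\circ$. With probability at least $1-1/K$, a safe sequence achieves the exponent $D_K/(1400\kappa^2K^{2/d}\ln K)$ on the resulting problem.*
3. *Let $d\ge2$. There is a generic problem on which a safe sequence achieves the exponent $\mathcal L_{\inf}^<(\mu_K,\nu_1)/(54\kappa^2)$.*

Part 1 matches (7). Part 2 shows that, for $d\ge3$ and large $K$, the divisor $k$ fails on typical problems. Part 3 beats (2) by a factor of order $K$, already for three-valued rewards.

*Proof sketch.* A ball of radius $\rho$ holds $K$ points at mutual distances of order $\rho K^{-1/d}$. Random points form groups of size $O(\ln K)$ separated by such distances. For part 3, the arms are separated along $e_2$, while $\mathcal L_{\inf}^<$ only pays for a move along $e_1$. Lemma 4, Theorem 2 and Lemma 3 then apply. See Appendix B. ∎

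**Example 6 (no division by the rank in $\mathcal P[0,1]$).** Let $\nu_1$ be uniform on $[0,1]$, with density $g_1=1$. For $1/8\le t_2<\dots<t_K\le1/4$, let $\nu_a$ have density

$$g_a(x)=1-t_a\,\mathrm{sign}(x-\tfrac12)+\tfrac14\cos(2\pi ax)\in[\tfrac12,\tfrac32].$$

The cosines are orthogonal to each other, to $1$, to $x$ and to the sign function. Hence $\Delta_a=t_a/4\ge1/32$ and $\mathrm{KL}(\nu_a,\nu_1)\le\int(g_a-1)^2\le3/32$. For $a\ne b$,

$$B(\nu_a,\nu_b)\ge\frac12\int(\sqrt{g_a}-\sqrt{g_b})^2\ge\frac1{12}\int(g_a-g_b)^2\ge\frac1{384}.$$

By Lemma 4, Theorem 2, Lemma 3 and (F3), a safe sequence achieves the exponent $1/6144$ for every $K$. Under the assumptions of (2), the exponent would be at most $3/(32K)$.

## 4. Lower bounds

### 4.1 Common tool: choosing the permutation after the run

The following lemma is the permutation case of Komiyama et al. (2022, Theorem 1). Appendix C.1 proves it for arbitrary distributions.

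**Lemma 7.** *Let $\underline\lambda$ be any list of $K$ distributions, and let $c<\infty$. Suppose that for each probability vector $w$ and each arm $i$, some permutation satisfies $\pi(i)\ne1$ and $C(\underline\lambda,w,\pi)\le c$. Then every sequence of strategies satisfies $\liminf_T\frac1T\ln\bar p_T(\underline\nu)\ge-c$.*

### 4.2 A sharp lower bound for one-parameter models

**Definition 8.** A model is *aligned* if its divergences are finite and

$$\mathrm{KL}(\nu'',\nu)\ge\mathrm{KL}(\nu'',\nu')+\mathrm{KL}(\nu',\nu) \tag{9}$$

whenever $\mathrm E(\nu')$ lies in the closed interval with endpoints $\mathrm E(\nu)$ and $\mathrm E(\nu'')$.

Taking $\nu''=\nu$ shows that members with equal expectations coincide. Canonical one-parameter exponential families are aligned. Indeed, with natural parameters $\eta,\eta'$ for $\nu,\nu'$, the two sides of (9) differ by $(\eta-\eta')(\mathrm E(\nu')-\mathrm E(\nu''))\ge0$.

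**Theorem 9.** *For every problem in an aligned model and every sequence of strategies,*

$$\liminf_{T\to\infty}\frac1T\ln\bar p_T(\underline\nu)\ge-\min_{2\le k\le K}\frac{\Gamma_k}{k-1}\ge-\min_{2\le k\le K}\frac{\mathrm{KL}(\nu_k,\nu_1)}{k-1}.$$

*Proof sketch.* For the weaker bound, replace $\nu_1$ by a second copy of $\nu_k$, where $k$ attains the minimum. We explain the resulting data by shifting labels along a chain of arms from rank 1 to rank $k$. Duplicating an arm and shifting labels go back to Audibert et al. (2010).

The new step is the choice of the chain. Starting from rank $k$, it repeatedly moves to the nearest better arm that was pulled less often. Summation by parts and (9) then bound its cost with no loss of constant. The full proof is in Appendix C.2. ∎

### 4.3 A general lower bound, valid in any model

**Theorem 10.** *For every problem and every sequence of strategies, $\liminf_T\frac1T\ln\bar p_T(\underline\nu)\ge-2V(\underline\nu)$.*

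*Proof.* Let $P$ be ambiguous with $v=\max_aJ(P_a)<\infty$, and let $\lambda_a$ attain the minimum (5) for $P_a$. By Birkhoff's theorem, there is a random permutation with $\mathbb P(\pi(a)=b)=P_{ab}$. For any $w$,

$$\mathbb E\,C(\underline\lambda,w,\pi)=\sum_aw_aJ(P_a)\le v.$$

For any $i$, the event $\pi(i)\ne1$ has probability at least $1/2$. Some permutation in it therefore has cost at most $2v$, and Lemma 7 applies. ∎

For consistent strategies, the only further obstruction is the pairwise bound (4).

**Corollary 11.** *Let $\mathcal D$ be $\mathcal P[0,1]$ or a canonical one-parameter exponential family. Let $\underline\nu$ be generic, with distributions sharing a common support, and put $W=\min\{V(\underline\nu),\Phi_2/2\}$. Every consistent sequence satisfies $\liminf_T\frac1T\ln\bar p_T(\underline\nu)\ge-2W$. Every exponent below $W/3$ is achieved by a safe sequence.*

*Proof.* The strict and non-strict $\mathcal L_{\inf}$ quantities agree on $[\mu_K,\mu_1]$, since this interval contains no end of the common support (BGS, Section 2.3 and Appendix A.2). Bounding the maximum by a sum and using (F3) shows that (4) is at least $-\Phi_2$. Combine this with Theorem 10. The second claim follows from Theorem 2 and Lemma 3. ∎

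### 4.4 A lower bound in dimension $d$

**Theorem 12.** *Bound (7) holds for every problem in a regular model of dimension $d$ and every sequence of strategies.*

*Proof sketch.* Suppose $k$ arms lie within distance $R$ of the optimal one. Some arm then has, for every $j$, about $j$ neighbors within distance of order $R(j/k)^{1/d}$. Duplicate it, and link it to the optimal arm by a random chain with one step per dyadic value of $j$.

The step at scale $j$ costs about $R^2(j/k)^{2/d}$ and can be placed on any of about $j$ arms. The cost per arm is thus about $R^2k^{-2/d}j^{2/d-1}$. It is largest at $j=k$ when $d\le2$ and at $j=1$ when $d\ge2$, which explains the critical dimension. The full proof is in Appendix C.3. ∎

## Contents of the appendices

- Appendix A justifies (5) and proves Theorem 2.
- Appendix B constructs the problems of Theorem 5.
- Appendix C proves Lemma 7 and Theorems 9 and 12.

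## Appendix A. Analysis of delayed matching

**The identity (5).** If the integral vanishes, no $\lambda$ is absolutely continuous with respect to all the $\nu_b$ with $p_b>0$, and both sides are infinite. Otherwise, let $\lambda^\star$ have density $\mathrm e^{J(p)}\prod_bf_b^{p_b}$. Its divergences from these $\nu_b$ are finite, because $f_b\le1$ and $f_b^{p_b}\ln(1/f_b)$ is bounded. For every $\lambda$ with finite divergences, expanding the logarithms gives

$$\sum_bp_b\,\mathrm{KL}(\lambda,\nu_b)=J(p)+\mathrm{KL}(\lambda,\lambda^\star).$$

We now prove Theorem 2.

**Step 1: reduction to a finite alphabet.** Take a refining sequence of finite partitions of $\mathbb R$ that generates the Borel sets. Let $J_m$ be the function (5) when only the cell of the $m$-th partition is observed.

By data processing, $J_m$ is non-decreasing in $m$. The densities of the quantized distributions are conditional expectations of the $f_b$. Martingale convergence and dominated convergence therefore give $J_m\to J$ pointwise. Each $J_m$ is lower semicontinuous, because $t\mapsto y^t$ is upper semicontinuous on $[0,1]$ for $y\ge0$, with $0^0=1$.

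The sets $\{P\text{ ambiguous}:\max_aJ_m(P_a)\le v\}$ are thus compact and nested. Their intersection is empty since $v<V(\underline\nu)$, so one of them is empty. We pass to the corresponding finite alphabet $\mathcal X$, keeping the notation $\nu_b$ and $J$. The target is still the arm carrying the index 1. Now

$$\max_aJ(P_a)>v\qquad\text{for every ambiguous }P. \tag{10}$$

**Step 2: existence of the weights.** Fix a list $\underline\lambda$ of distributions on $\mathcal X$, and consider the pairs $(\pi,\pi')$ in (8). A pair involving an infinite divergence satisfies (8) for every positive $w$. If no other pair exists, take uniform weights.

Otherwise, consider the finite zero-sum game in which one player picks an arm $a$, the other picks one of the remaining pairs, and the first player receives

$$\tfrac12\bigl(\mathrm{KL}(\lambda_a,\nu_{\pi(a)})+\mathrm{KL}(\lambda_a,\nu_{\pi'(a)})\bigr).$$

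A mixed strategy of the second player defines

$$P_{ab}=\tfrac12\bigl(\mathbb P(\pi(a)=b)+\mathbb P(\pi'(a)=b)\bigr).$$

This matrix is ambiguous, because $\pi(a)=1$ and $\pi'(a)=1$ are incompatible. Against it, arm $a$ earns $\sum_bP_{ab}\mathrm{KL}(\lambda_a,\nu_b)\ge J(P_a)$. By (10) and the minimax theorem, the game has value above $v$. A small perturbation of an optimal mixed strategy of the first player gives a positive $w$ satisfying (8).

**Step 3: the error probability.** Each iteration spends a total credit $\tau$, and $Q-K$ batches have their whole credit spent. So the values of $\tau$ sum to at least $Q-K$. If $\pi$ is the true permutation and the output is wrong, (8) gives

$$Z(\pi)\ge\tfrac12\bigl(Z(\pi)+Z(\hat\pi)\bigr)\ge(Q-K)v.$$

Let $a_j$ and $\lambda^{(j)}$ be the arm and the empirical distribution of the $j$-th batch. Each batch enters $Z(\pi)$ with a coefficient equal to its spent credit, which is at most 1. Therefore

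$$Z(\pi)\le S:=\sum_{j=1}^Q\mathrm{KL}\bigl(\lambda^{(j)},\nu_{\pi(a_j)}\bigr).$$

The sequence $(\lambda^{(j)})_j$ determines the arms and the output, and takes at most $(n+1)^{Q|\mathcal X|}$ values. Conditionally on the past, each batch is an independent sample. By the method of types (Cover and Thomas, 2006, Section 11.1), each value has probability at most $\mathrm e^{-nS}$. Hence

$$\bar p_T(\underline\nu)\le(n+1)^{Q|\mathcal X|}\,\mathrm e^{-n(Q-K)v}=\mathrm e^{-vT+o(T)}.\qquad∎$$

## Appendix B. Proof of Theorem 5

We specify each problem through the parameters $\theta_a=\theta(\nu_a)$, renumbering the suboptimal arms if necessary. Theorem 2 with $v=v_0/2$, Lemma 3 and (F3) give the following rule:

$$\text{if }V(\underline\nu)\ge v_0>0\text{ and }\Delta_2^2\ge v_0,\text{ a safe sequence achieves the exponent }v_0/6. \tag{11}$$

**Part 1.** Put $\theta_1=\theta^\circ+2\rho e_1$. Choose $\theta_2,\dots,\theta_K$ one after another within distance $\rho$ of $\theta^\circ$, at mutual distances at least $\rho K^{-1/d}$ and with distinct first coordinates. This is possible because each chosen point excludes at most a fraction $1/K$ of the volume.

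All gaps and all distances to $\theta_1$ lie in $[\rho,3\rho]$, so $D_K\le9\kappa\rho^2$. For $d\ge2$, Lemma 4 allows $v_0=\rho^2K^{-2/d}/\kappa$ in (11), and $v_0/6\ge D_K/(54\kappa^2K^{2/d})$. For $d=1$, uniform sampling achieves $\rho^2/K$ by (F1) and (F3). Lemma 3 then gives at least $\rho^2/(6K)\ge D_K/(54\kappa^2K)$.

**Part 2.** Set $r=\rho(\mathrm e^2K)^{-1/d}$ and $M=\lceil2\ln K\rceil+1$. Join two suboptimal arms when their parameters are within distance $r$. A connected component of size above $M$ contains a tree on $M+1$ vertices. A given tree is present with probability at most $(r/\rho)^{dM}$, as one sees by integrating out its leaves one at a time. By Cayley's formula, such a component exists with probability at most

$$\binom K{M+1}(M+1)^{M-1}(\mathrm e^2K)^{-M}\le(\mathrm eK)^{M+1}(\mathrm e^2K)^{-M}=K\mathrm e^{1-M}\le\frac1K.$$

Outside this event, apply Lemma 4 to the components and to $\{1\}$, with $\beta=r^2/\kappa$. This allows $v_0=2r^2/(\kappa(M+1))\le\rho^2$ in (11). We have $M+1\le7\ln K$, $r^2\ge\mathrm e^{-2}\rho^2K^{-2/d}$ and $D_K\le9\kappa\rho^2$. Therefore

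$$\frac{v_0}6\ge\frac{D_K}{189\,\mathrm e^2\kappa^2K^{2/d}\ln K}\ge\frac{D_K}{1400\,\kappa^2K^{2/d}\ln K}.$$

**Part 3.** Let $\varepsilon=\rho/K$, $\Delta_1=0$ and $\varepsilon\le\Delta_2<\dots<\Delta_K\le2\varepsilon$. Put

$$\theta_a=\theta^\circ-\Delta_ae_1+a\varepsilon e_2.$$

These points lie in the fixed ball and are at mutual distances at least $\varepsilon$. So Lemma 4 allows $v_0=\varepsilon^2/\kappa$ in (11).

The point $\theta_1-3\varepsilon e_1$ also lies in the ball, and its first coordinate is below $\mu_K$. Hence $\mathcal L_{\inf}^<(\mu_K,\nu_1)\le9\kappa\varepsilon^2=54\kappa^2\cdot v_0/6$. ∎

## Appendix C. Proofs of the lower bounds

### C.1 Proof of Lemma 7

Run the strategy on $\underline\lambda$. Let $N_a$ be the number of pulls of arm $a$, and let $X_{a,1},X_{a,2},\dots$ be its successive rewards. For each pair with $\mathrm{KL}(\lambda_a,\nu_b)<\infty$, the function $\ell_{ab}=\ln(\mathrm d\lambda_a/\mathrm d\nu_b)$ is $\lambda_a$-integrable. By the strong law of large numbers,

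$$\frac1T\max_{n\le T}\Bigl|\sum_{t\le n}\ell_{ab}(X_{a,t})-n\,\mathrm{KL}(\lambda_a,\nu_b)\Bigr|\longrightarrow0\quad\text{almost surely.}$$

Fix $\varepsilon>0$. Let $F_T$ be the event that, for all these pairs,

$$\sum_{t\le N_a}\ell_{ab}(X_{a,t})\le N_a\mathrm{KL}(\lambda_a,\nu_b)+\varepsilon T.$$

It depends only on the observed history, and $\mathbb P_{\underline\lambda}(F_T)\ge1/2$ for large $T$.

Apply the hypothesis to $w=(N_a/T)_a$ and $i=I_T$. It shows that $F_T$ is covered by the $K!$ events

$$E_\pi=F_T\cap\{\pi(I_T)\ne1,\ C(\underline\lambda,w,\pi)\le c\}.$$

One of them has $\mathbb P_{\underline\lambda}$-probability at least $1/(2K!)$. On it, no arm with $\mathrm{KL}(\lambda_a,\nu_{\pi(a)})=\infty$ is pulled. The restriction of $\mathbb P_{\underline\lambda}$ to $E_\pi$ therefore has, with respect to $\mathbb P_{\underline\nu^\pi}$, the density

$$\exp\Bigl(\sum_a\sum_{t\le N_a}\ell_{a\pi(a)}(X_{a,t})\Bigr)\le\mathrm e^{(c+K\varepsilon)T}.$$

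It follows that $\bar p_T(\underline\nu)\ge\mathbb P_{\underline\nu^\pi}(E_\pi)\ge\mathrm e^{-(c+K\varepsilon)T}/(2K!)$. Let $T\to\infty$ and then $\varepsilon\to0$. ∎

### C.2 Proof of Theorem 9

The second inequality holds because $G_k(\nu_k)=\mathrm{KL}(\nu_k,\nu_1)$. For the first, fix $c>\min_k\Gamma_k/(k-1)$. We verify the hypothesis of Lemma 7 for this $c$.

**Step 1: the reference list.** Let $k\ge2$ be the smallest index for which some $\zeta\in\mathcal D$ with $\mathrm E(\zeta)\le\mu_1$ satisfies $G_k(\zeta)\le(k-1)c$. We may assume $\mathrm E(\zeta)\ge\mu_k$, since otherwise (9) allows us to replace $\zeta$ by $\nu_k$. By minimality of $k$,

$$\mathrm{KL}(\nu_b,\nu_1)\ge(b-1)c\quad(1\le b<k),\qquad G_{k-1}(\zeta)\ge(k-2)c. \tag{12}$$

For $k=2$, the last inequality reads $G_1(\zeta)=\mathrm{KL}(\zeta,\nu_1)\ge0$.

Let $m$ be the largest index with $\mu_m>\mathrm E(\zeta)$, or $m=1$ if there is none. Then $m<k$. Set

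$$S=\{1\}\cup\{m+1,\dots,k\},\qquad n=|S|=k-m+1.$$

Take $\lambda_a=\zeta$ for $a\in S$, and $\lambda_a=\nu_a$ otherwise.

Let $\delta$ be the average of $\mathrm{KL}(\zeta,\nu_a)$ over $m<a\le k$. By (9) and (12),

$$\delta\le\mathrm{KL}(\zeta,\nu_k)=G_k(\zeta)-G_{k-1}(\zeta)\le c.$$

Put $R=(n-1)(c-\delta)\ge0$. The inequality $G_k(\zeta)\le(k-1)c$ reads $\mathrm{KL}(\zeta,\nu_1)\le(m-1)c+R$. Using (9) and (12) again,

$$\mathrm{KL}(\zeta,\nu_b)\le\mathrm{KL}(\zeta,\nu_1)-\mathrm{KL}(\nu_b,\nu_1)\le(m-b)c+R\qquad(1\le b\le m). \tag{13}$$

**Step 2: the chain.** Fix $w$ and $i$. Let $s$ be an arm of least weight in $S\setminus\{i\}$, and put $u=w_s$. For $2\le b\le m$, set $u_b=w_b$ if $b\ne i$, and $u_b=u$ if $b=i$. Set $u_{m+1}=u$.

Start at the index $m+1$. From the current index $a$, move to the largest $b\in\{2,\dots,a-1\}$ with $u_b<u_a$. If there is none, move to 1 and stop. Write the visited indices as

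$$1=a_0<a_1<\dots<a_r=m+1.$$

Put $v_0=0$ and $v_j=u_{a_j}$ for $j\ge1$. Then $v_0\le v_1<\dots<v_r=u$, and

$$v_j\le u_b\qquad\text{whenever }a_{j-1}<b\le a_j. \tag{14}$$

None of $a_1,\dots,a_{r-1}$ equals $i$, since $u_{a_j}<u$ at these indices.

Write $\xi_j=\nu_{a_j}$ for $j<r$, and $\xi_r=\zeta$. We sum by parts and then apply (9), (13) and (14) in turn:

$$\begin{aligned}
\sum_{j=1}^rv_j\,\mathrm{KL}(\xi_j,\xi_{j-1})
&=\sum_{j=1}^r(v_j-v_{j-1})\sum_{l=j}^r\mathrm{KL}(\xi_l,\xi_{l-1})\\
&\le\sum_{j=1}^r(v_j-v_{j-1})\,\mathrm{KL}(\zeta,\nu_{a_{j-1}})\\
&\le uR+c\sum_{b=2}^m\ \sum_{j:\,a_{j-1}<b}(v_j-v_{j-1})\\
&\le uR+c\sum_{b=2}^mu_b.
\end{aligned} \tag{15}$$

**Step 3: the permutation.** Set $\pi(a_j)=a_{j-1}$ for $1\le j<r$, and $\pi(s)=a_{r-1}$. Map $S\setminus\{s\}$ bijectively onto $\{m+1,\dots,k\}$, and fix all other arms. This defines a permutation. The arm sent to 1 is $a_1$ if $r\ge2$ and $s$ if $r=1$, so $\pi(i)\ne1$.

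The arms $a_1,\dots,a_{r-1},s$ contribute the left-hand side of (15) to $C(\underline\lambda,w,\pi)$. Let $w_S=\sum_{a\in S}w_a$. Under a uniformly random bijection, the arms of $S\setminus\{s\}$ contribute $\delta(w_S-u)$ on average. We choose a bijection that costs no more. Let $h=1$ if $2\le i\le m$, and $h=0$ otherwise. Then

$$\begin{aligned}
C(\underline\lambda,w,\pi)&\le c\sum_{b=2}^mw_b+hcu+(n-1)(c-\delta)u+\delta(w_S-u)\\
&\le c\sum_{b=2}^mw_b+(n-1+h)(c-\delta)u+\delta w_S.
\end{aligned}$$

The set $S\setminus\{i\}$ has at least $n-1+h$ elements, each of weight at least $u$. So $(n-1+h)u\le w_S$, and

$$C(\underline\lambda,w,\pi)\le c\Bigl(\sum_{b=2}^mw_b+w_S\Bigr)\le c.$$

Lemma 7 concludes the proof. ∎

### C.3 Proof of Theorem 12

The first lemma is a Vitali covering argument.

**Lemma 13.** *Consider $N$ points, counted with multiplicity, in a ball of radius $R>0$ in $\mathbb R^d$. They can be listed as $s_1,\dots,s_N$ so that $\|s_j-s_1\|\le4R(j/N)^{1/d}$ for all $j$.*

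*Proof.* Suppose not. Then each point $s$ has an index $j_s\le N$ for which the closed ball of center $s$ and radius $\rho_s=4R(j_s/N)^{1/d}$ contains fewer than $j_s$ points. In particular, $\rho_s<2R$.

Select balls greedily, each time taking a largest one whose center is not yet covered, until all points are covered. The selected balls, with halved radii, are disjoint and lie in a ball of radius $2R$. Comparing volumes gives $\sum(\rho_s/2)^d\le(2R)^d$, that is, $\sum j_s\le N$. But the selected balls cover fewer than $\sum j_s$ points, a contradiction. ∎

**Lemma 14.** *Let $A_0=\{1\},A_1,\dots,A_n$ be disjoint non-empty sets of arms with $|A_1|\ge2$ and $|A_n|=1$. Then*

$$V(\underline\nu)\le\max_{1\le l\le n}\ \frac1{|A_l|}\max_{b\in A_l,\ a\in A_{l-1}}\mathrm{KL}(\nu_b,\nu_a).$$

*Proof.* Draw $a_l$ uniformly in $A_l$, independently. Let $\pi(a_l)=a_{l-1}$ for $l\ge1$, let $\pi(1)=a_n$, and fix the other arms. The matrix $P_{ab}=\mathbb P(\pi(a)=b)$ is ambiguous because $|A_1|\ge2$. For $l\ge1$ and $b\in A_l$, its row $P_b$ puts mass $1/|A_l|$ on $A_{l-1}$ and the rest on $b$. Take $\lambda=\nu_b$ in (5). All other rows are point masses, for which $J=0$. ∎

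Fix $k\in\{2,\dots,K\}$ and put $R^2=\kappa D_k/2$. Since $B\le\mathrm{KL}/2$, Definition 1 shows that $k-1$ suboptimal arms have parameters within distance $R$ of $\theta(\nu_1)$. We claim that

$$V(\underline\nu)\le256\,\kappa R^2k^{-\alpha}. \tag{16}$$

If $k\le3$, let $a$ be one of these arms. Averaging the identity and the transposition of 1 and $a$ gives an ambiguous matrix. So $V(\underline\nu)\le B(\nu_a,\nu_1)\le\kappa R^2/2$, which implies (16).

If $k\ge4$, list these arms as $s_1,\dots,s_{k-1}$ according to Lemma 13. Choose $n\ge2$ with $2^n\le k<2^{n+1}$, and apply Lemma 14 to

$$A_l=\{s_t:2^{n-l}\le t<2^{n-l+1}\},\qquad1\le l\le n.$$

Since $|A_1|=2^{n-1}>k/4$, the term $l=1$ is at most $4\kappa R^2/k$.

For $l\ge2$, put $j=2^{n-l+2}\le k$, so that $|A_l|=j/4$. The arms of $A_l\cup A_{l-1}$ are among $s_1,\dots,s_{j-1}$, and $(j-1)/(k-1)\le j/k$. Their parameters are therefore at mutual distances at most $8R(j/k)^{1/d}$. The term $l$ is at most

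$$\frac4j\cdot64\,\kappa R^2\Bigl(\frac jk\Bigr)^{2/d}=256\,\kappa R^2\,k^{-2/d}j^{2/d-1}\le256\,\kappa R^2k^{-\alpha},$$

where we use $j\le k$ if $d\le2$, and $j\ge1$ if $d\ge2$. This proves (16).

Hence $2V(\underline\nu)\le256\,\kappa^2D_kk^{-\alpha}$ for every $k$, and Theorem 10 gives (7). ∎
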